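\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Isaacs equations without conditions at infinity]{Semilinear Isaacs equations and related nondegenerate Cauchy problems without conditions at spatial infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35K58, 35A01, 49N70, 91A15}
\keywords{Cauchy problem, Isaacs equation, semilinear parabolic equation, unbounded coefficients, Carleman estimate}

\begin{abstract}
We study the Cauchy problem for $u_t+\frac12\Tr(aD_x^2u)+H(D_xu,u,x,t)=0$, where $a$ is locally Lipschitz and positive definite and $H$ is locally H\"older continuous. We prove that if
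\[
|H|\le K\bigl(1+|u|\log^{3/2}(e+|u|)+|p|\log^{1/2}(e+|p|)\bigr)
\]
for $x$ in each ball, with $K$ depending on the ball in an arbitrary way, then every continuous terminal datum has a classical solution on the whole time interval. No growth, sign or uniformity condition is imposed as $|x|\to\infty$. The solution is in general neither bounded nor unique. In dimension $N\ge3$ the result fails if either logarithmic exponent is increased, or if $a$ is only H\"older continuous. The existence theorem covers Isaacs equations with such an uncontrolled matrix $a$, compact control sets and locally H\"older coefficients of arbitrary growth.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about classical solutions, that is, solutions of class $\mathcal C^{2,1}(\R^N\times[0,T))\cap\mathcal C(\R^N\times[0,T])$, of the problem
\begin{equation}\label{CP}
\begin{cases}
u_t+\frac12\Tr(a(x,t)D_x^2u)+H(D_xu,u,x,t)=0,&(x,t)\in\R^N\times[0,T),\\
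u(x,T)=\beta(x),&x\in\R^N.
\end{cases}
\end{equation}
The leading example is the Isaacs equation
\begin{multline}\label{IS}
u_t+\tfrac12\Tr(a(x,t)D_x^2u)\\
+\max_{\delta\in\mathcal D}\min_{\eta\in\Gamma}\bigl(i(x,t,\delta,\eta)\cdot D_xu+h(x,t,\delta,\eta)u+f(x,t,\delta,\eta)\bigr)=0,
\end{multline}
with compact control sets $\mathcal D$ and $\Gamma$. It arises in stochastic games and in robust control, where the coefficients are often unbounded.

Zawisza \cite[Theorem 2.3]{Z} constructed a bounded classical solution of \eqref{CP} under regularity conditions which are local in $x$. Four of his hypotheses are still global. The matrix $a$ is uniformly elliptic, $\beta$ is bounded, $H(0,0,x,t)$ is bounded, and $u\mapsto H(0,u,x,t)$ is one-sided Lipschitz with a constant independent of $x$. For \eqref{IS} with bounded $a$, he also admits exponential growth of $f,\beta$ and linear growth of $i,h$ \cite[Theorem 3.3]{Z}. Related existence theorems, such as those of Da Lio and Ley \cite{DL}, Angiuli and Lunardi \cite{AL}, Davini \cite{Da} and Chaintron \cite{Ch}, likewise restrict the data at infinity.

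Our main result, Theorem \ref{main}, removes all four global hypotheses, and also the Lipschitz conditions on $H$ and $\beta$. It requires that $a$ be locally Lipschitz and positive definite, that $\beta$ be continuous, and that $H$ be locally H\"older continuous and satisfy the slightly superlinear bound \eqref{growth} for $x$ in each ball. For \eqref{IS} this bound is automatic. When $N\ge3$, both exponents in \eqref{growth} are optimal, and Lipschitz continuity of $a$ cannot be replaced by H\"older continuity (Theorem \ref{sharp}).

In this generality one can ask only for existence. For the heat equation with $\beta(x)=e^{|x|^4}$, no solution is bounded below (Widder), solutions are not unique (Tikhonov), and the Feynman--Kac expectation is infinite. Bounded solutions are therefore treated separately in Theorem \ref{bounded}. That statement contains \cite[Theorem 2.3]{Z}, and its proof is standard.

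Two kinds of earlier results need no conditions at infinity. The first goes back to Brezis \cite{Br}; see Galise et al.\ \cite{GKLV} for fully nonlinear elliptic equations. It rests on superlinear absorption, which gives local bounds for all solutions and is absent from \eqref{IS}. The second is linear. It includes the work of Jones \cite{J1,J2} on the heat equation, and the Runge theorems of Enciso, Garc\'ia-Ferrero and Peralta-Salas \cite{EGP} for uniformly parabolic operators with smoother coefficients. We know of no published result covering \eqref{IS} with coefficients of arbitrary growth.

Our method borrows from several sources. Absorbing arbitrary growth into the weight of an $L^2$ estimate is H\"ormander's approach to the $\bar\partial$ equation \cite{Ho}. The integration by parts in our Carleman estimate follows Fursikov and Imanuvilov \cite{FI}. The combination of such estimates with a fixed point argument, and the exponents $3/2$ and $1/2$, come from controllability in bounded domains; see Fern\'andez-Cara and Zuazua \cite{FZ} and Doubova et al.\ \cite{DFGZ}. In that setting the exponent $3/2$ has recently been exceeded for the special nonlinearities $Ku\log^\gamma(2+|u|)$ \cite{Bar}. The main new ingredient here is a single weight on $\R^N\times(0,T)$ which dominates all the local constants, preserves the Cauchy datum and needs no control region.

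Section 2 starts with the weight and the linear problem. We then prove the main theorem, treat bounded solutions and give the counterexamples. Section 3 returns to the Isaacs equation.

\section{General results}

\begin{as}\label{as1}\mbox{}
\begin{itemize}
\item[\bf A1)] The matrix $a$ is symmetric, positive definite at every point, and Lipschitz continuous on compact subsets of $\R^N\times[0,T]$.
\item[\bf A2)] The function $H$ is H\"older continuous on compact subsets of $\R^{2N+1}\times[0,T]$. For every $n$ there is $K_n$ such that, for $|x|\le n$ and all $p,u,t$,
\begin{equation}\label{growth}
|H(p,u,x,t)|\le K_n\bigl(1+|u|\log^{3/2}(e+|u|)+|p|\log^{1/2}(e+|p|)\bigr).
\end{equation}
\item[\bf A3)] The function $\beta$ is continuous.
\end{itemize}
\end{as}

We reverse time, keep the letter $H$, and write $A(x,t)=\frac12a(x,T-t)$ and $D=D_x$. The problem becomes
\begin{equation}\label{FP}
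u_t-\Tr(AD^2u)=H(Du,u,x,t),\qquad u(\cdot,0)=\beta .
\end{equation}
We can extend $A$ and $H$ constantly in time beyond $T$ and then enlarge $T$. So it suffices to find a solution in $\mathcal C^{2,1}(Q)\cap\mathcal C(\R^N\times[0,T))$, where $Q=\R^N\times(0,T)$. Double integrals are taken over $Q$ unless indicated otherwise. We put
\[
|\xi|_A^2=A\xi\cdot\xi,\quad \cL v=\dv(ADv),\quad P=\partial_t-\cL,\quad P^*=-\partial_t-\cL .
\]

We use the following classical facts. In them $A$ is bounded, Lipschitz and uniformly elliptic, and $B$ is a ball. For (R1) and (R2) see \cite[Chapters 1 and 3]{Fr}, \cite[Chapter IV]{LSU} and \cite[Chapters IV, V and VII]{Li}. For (R3) see \cite[Chapter III, Theorems 8.1 and 10.1]{LSU}.
\begin{itemize}
\item[(R1)] The Dirichlet problem in $B\times(0,T)$ for $P$, or for $\partial_t-\Tr(AD^2)$, with zero data and right-hand side in $L^p$, $2\le p<\infty$, is uniquely solvable in $W^{2,1}_p$. The equation $v_t=\Tr(AD^2v)$ has a classical solution for any continuous Dirichlet data. For a bounded continuous initial datum on $\R^N$, it has a bounded classical solution with $\sqrt t\,|Dv|$ bounded.
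\item[(R2)] Let $Q_r=B_r\times(-r^2,0]$. Suppose $v\in W^{2,1}_2(Q_1)$ and $|v_t-\Tr(AD^2v)|\le|Dv|+|v|+f$ for a constant $f$. Then $v$ and $Dv$ are H\"older continuous in $Q_{1/2}$, with norms at most $C(\|v\|_{L^2(Q_1)}+f)$. Here $C$ depends only on $N$ and the bounds for $A$. If $v_t-\Tr(AD^2v)$ is H\"older continuous, then $v\in\mathcal C^{2,1}$ and the interior Schauder estimates hold.
\item[(R3)] Let $I$ be an open interval and let $v\in\mathcal C(I;L^2(B))\cap L^2(I;H^1(B))$ solve $Pv=b\cdot Dv+cv+f$ weakly, with $|b|^2,c,f\in L^{3/2}(I;L^\infty(B))$. Then $v$ is continuous in $B\times I$.
\end{itemize}

A \emph{majorant} is a continuous nondecreasing function $[0,\infty)\to[1,\infty)$. Its argument, when omitted, is $|x|$. Fix a majorant $\kappa$ such that
\[
\kappa(r)^{-1}I\le A\le\kappa(r)I,\qquad |A_t|+|DA|\le\kappa(r)\qquad\text{for }|x|\le r+1 .
\]
Inequalities involving derivatives of Lipschitz functions are meant almost everywhere.

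We now define the weight. Let $\varepsilon\in(0,1/2)$ be a number depending only on $N$, to be fixed in the proof of Lemma \ref{carleman}. Let $\mu=3\kappa(1)^4/\varepsilon$. Given an arbitrary majorant $k$, set
\[
\sigma=\frac1{4\kappa^4k^2},\qquad \rho(r)=\min\Bigl\{r,\int_r^\infty e^{-s}\sigma(s)\,ds\Bigr\}.
\]
The two expressions in the minimum agree at exactly one point $r_0\in(0,1/4)$. For a large parameter $\lambda$ define
\begin{gather*}
g(r)=\lambda r_0\exp\int_{r_0}^r\frac{ds}{\rho(s)},\qquad \Phi(x,t)=\bigl(t\,g(|x|)\bigr)^\mu,\qquad W=t^{3/4}e^\Phi,\\
\psi=\log\Phi,\quad q=|D\psi|_A^2,\quad \omega=\frac1t+\lambda^2t^2,\quad m=\Bigl(\omega+\frac\Phi t+\Phi^2q\Bigr)^{1/2}.
\end{gather*}
We have $g(r)\ge\lambda r$, with equality for $r\le r_0$. Hence $\Phi$, $\Phi_t$, $D\Phi$ and $\Phi^2q=|D\Phi|_A^2$ are locally Lipschitz in $\R^N\times[0,T]$. By definition,
\begin{equation}\label{W0}
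1/t\le m^2,\qquad |D\Phi|_A\le m,\qquad 0\le\Phi_t\le\mu m^2 .
\end{equation}
Until further notice, $C$ denotes constants depending only on $N$ and $\kappa(1)$, and in particular not on $k$ or $\lambda$. The symbol $O(\varepsilon)$ denotes a quantity bounded by $C(N)\varepsilon$.

\begin{lem}\label{weight}
Assume {\bf A1}. Let $k$ be a majorant and $L\ge1$. For all sufficiently large $\lambda$, and with $C$ independent of $L$, we have in $Q\setminus\{x=0\}$
\begin{gather}
\kappa^3(1+|D\psi|+|D^2\psi|)\le\varepsilon q,\label{W1}\\
\cL\psi=O(\varepsilon)q,\qquad |Dq|_A=O(\varepsilon)q^{3/2},\qquad |q_t|\le\kappa^2q\le\varepsilon q^2,\label{W2}\\
\lambda^2t^2\le C\Phi^{2/\mu}q,\label{W3}\\
\min\{1,\Phi\}^{2/\mu}q\le C\omega\quad\text{where }\Phi\le2L,\label{W4}\\
m\ge\kappa k(1+\Phi),\qquad |Dm|_A\le Cm^2,\qquad |m_t|\le Cm^3.\label{W5}
\end{gather}
\end{lem}

\begin{proof}
Write $r=|x|$. We have $\rho\le\min\{r,\sigma\}$, and $|\rho'|\le\sigma\le1/4$ for $r>r_0$. Moreover,
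\[
|D\psi|=\frac\mu\rho,\qquad |D^2\psi|\le\frac\mu{\rho^2}\max\Bigl\{|\rho'|,\frac\rho r\Bigr\},\qquad \frac1\sigma\le\frac{\mu^2}{\kappa\rho^2}\le q\le\frac{\kappa\mu^2}{\rho^2}.
\]
So the left side of \eqref{W1} is at most $\mu^{-1}\kappa^4q\,(2\rho+\max\{|\rho'|,\rho/r\})$. The bracket is at most $3$ for $r\le1$ and at most $3\sigma$ for $r\ge1$. This proves \eqref{W1}. Differentiation then gives \eqref{W2}.

Inequality \eqref{W3} follows from $\lambda t\le\Phi^{1/\mu}/r$ and $r^2q\ge1/\kappa(1)$.

For $r\le r_0$ we have $\Phi^{2/\mu}q\le\kappa(1)\mu^2\lambda^2t^2$. For $r>r_0$ we have $(\log(g\rho^3))'=(1+3\rho')/\rho>0$, and hence $q\le\mu^2\rho^{-3}\le\mu^2g/(\lambda r_0^4)$. Therefore, if $\lambda\ge2L\mu^2r_0^{-4}$,
\begin{equation}\label{tq}
tq\le1\quad\text{where }r\ge r_0\text{ and }\Phi\le2L .
\end{equation}
This proves \eqref{W4}.

We claim that $m^2\ge\max\{1,\Phi\}^2/\sigma$, which gives the first part of \eqref{W5}. If $\Phi\ge1$, use $q\ge1/\sigma$. If $\Phi\le1$ and $r\ge r_0$, use also \eqref{tq}. If $\Phi\le1$ and $r\le r_0$, use $\omega\ge\lambda^{2/3}\ge1/\sigma(1)$, which holds for large $\lambda$.

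Finally, \eqref{W0} and \eqref{W2} give
\[
|(m^2)_t|\le C(t^{-1}+\kappa^2)m^2\le Cm^4,\qquad |D(m^2)|_A\le m^3+C(\Phi^{4/3}q)^{3/2}.
\]
Here $\Phi^{4/3}q\le Cm^2$. This is clear for $\Phi\ge1$ and follows from \eqref{W4} for $\Phi\le1$.
\end{proof}

The function $\Phi$ vanishes at the initial time and at its spatial critical point $x=0$, where the usual Carleman computation does not apply. Both lie in the thin set $\{\Phi\le L\}$, on which an energy estimate is strong enough.

\begin{lem}\label{carleman}
Assume {\bf A1}. For every majorant $k$ and all sufficiently large $\lambda$,
\[
\iint W^2\frac{m^4}{1+\Phi}\,\zeta^2\le C\iint W^2(P^*\zeta)^2,\qquad \zeta\in\mathcal C_c^\infty(\R^N\times[0,T)).
\]
\end{lem}

\begin{proof}
Put $z=t^{3/4}\zeta$ and $M=P^*+\frac3{4t}$, so that $Mz=t^{3/4}P^*\zeta$. In the first two steps $\zeta$ need only belong to $W^{2,1}_\infty$ and have compact support in $\R^N\times[0,T)$. Write $s=\Phi q$, $\tau=\mu/t$ and
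\[
\mathcal E_1(z)=\Phi(t^{-2}+s^2)z^2+s|Dz|_A^2,\qquad \mathcal E_2(z)=\omega^2z^2+\omega|Dz|_A^2 .
\]

\emph{Step 1.} We show that there is an absolute constant $L_0\ge1$ such that
\begin{equation}\label{C1}
\iint e^{2\Phi}\mathcal E_1(z)\le C\iint e^{2\Phi}(Mz)^2\qquad\text{if }\operatorname{supp}z\subset\{\Phi\ge L_0\}.
\end{equation}
Let $y=e^\Phi z$, $Z=\Phi AD\psi$ and $V=\Phi(\tau-s)$. Then $\dv Z=s+\Phi\cL\psi$ and $e^\Phi Mz=Sy+By+Ry$, where
\[
Sy=-\cL y+Vy,\quad By=-y_t+2Z\cdot Dy+2sy,\quad R=\dv Z-2s+\tfrac3{4t}.
\]
The support of $y$ is a compact subset of $Q\setminus\{x=0\}$, where $A,Z,V,s$ are locally Lipschitz. Integration by parts, first for smooth $y$ and then by density, gives
\[
\iint Sy\,By=\iint\bigl(G_1+G_0\,y^2+2y\,ADy\cdot Ds\bigr),
\]
with
\begin{align*}
G_1&=(2s-\dv Z)|Dy|_A^2+2\sum_{i,j}(ADy)_i\,\partial_iZ_j\,\partial_jy+\bigl(\tfrac12A_t-Z\cdot DA\bigr)Dy\cdot Dy,\\
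G_0&=\tfrac12V_t-Z\cdot DV+(2s-\dv Z)V .
\end{align*}
By \eqref{W1}, \eqref{W2}, $\Phi\ge1$ and $1/\mu\le\varepsilon$,
\begin{align*}
G_1&=(1+O(\varepsilon))\,s|Dy|_A^2+2\Phi(AD\psi\cdot Dy)^2,\\
\tfrac12V_t&=\Phi\bigl(\tfrac12\tau^2-\tau s+O(\varepsilon)(\tau^2+s^2)\bigr),\\
-Z\cdot DV&=\Phi\bigl(-\tau s+2s^2+O(\varepsilon)s^2\bigr),\\
(2s-\dv Z)V&=(1+O(\varepsilon))\,\Phi(\tau s-s^2).
\end{align*}
The leading terms of $G_0$ add up to $\Phi(\frac12\tau^2-\tau s+s^2)\ge\frac16\Phi(\tau^2+s^2)$. We fix $\varepsilon=\varepsilon(N)$ so small that
\[
G_1\ge\tfrac12s|Dy|_A^2,\quad G_0\ge\tfrac18\Phi(\tau^2+s^2),\quad |Ds|_A\le2sq^{1/2},\quad |R|\le2s+\tau .
\]
Then $|2y\,ADy\cdot Ds|\le\frac14s|Dy|_A^2+16s^2y^2$. Also $Sy\,By\le(e^\Phi Mz)^2+R^2y^2$. If $L_0$ is large, the term $(16s^2+R^2)y^2$ is absorbed by half of $G_0y^2$. Since $e^\Phi Dz=Dy-yD\Phi$, we obtain \eqref{C1}.

\emph{Step 2.} Let $L\ge2L_0$ and $\lambda\ge2L$. We show that
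\begin{equation}\label{C2}
\iint\mathcal E_2(z)\le CL\iint(Mz)^2\qquad\text{if }\operatorname{supp}z\subset\{\Phi\le2L\}.
\end{equation}
Since $\omega z^2\to0$ uniformly as $t\to0$,
\[
\iint\omega z\,Mz=\iint\Bigl(\Bigl(\frac{\omega'}2+\frac{3\omega}{4t}\Bigr)z^2+\omega|Dz|_A^2\Bigr)\ge\iint\omega\Bigl(\frac{z^2}{4t}+|Dz|_A^2\Bigr).
\]
Put $\ell=(2L)^{1/\mu}$, so that $\ell^4\le2L$. The function $z(\cdot,t)$ is supported in $\{|x|\le\ell/(\lambda t)\}$. If $\lambda t\ge\ell$, Poincar\'e's inequality gives
\[
\lambda^2t^2\int z^2\,dx\le4\kappa(1)\ell^2\int|Dz|_A^2\,dx .
\]
If $\lambda t<\ell$, then $\lambda^2t^2\le\ell^2\le1/t$. Thus $\iint\mathcal E_2(z)\le C\ell^2\iint\omega z\,Mz$, and the Cauchy--Schwarz inequality gives \eqref{C2}.

\emph{Step 3.} Now let $\zeta$ be as in the statement. Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\log2,\infty)$. For $l\in\{L_0,L\}$ put $\chi_l=\chi(\psi-\log l)$, with $\chi_l=1$ where $\Phi=0$. The function $M(\chi_lz)-\chi_lMz$ is supported in $\{l\le\Phi\le2l\}$. There, by \eqref{W2} and \eqref{W4}, its square is at most
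\[
C\bigl((t^{-2}+q^2)z^2+q|Dz|_A^2\bigr)\le C\min\{\mathcal E_1(z),\mathcal E_2(z)\},
\]
with $C$ independent of $L$. Consider the finite quantities
\[
I=\iint e^{2\Phi}(Mz)^2,\quad I_1=\iint_{\{\Phi\ge2L_0\}}e^{2\Phi}\mathcal E_1(z),\quad I_2=\iint_{\{\Phi\le L\}}\mathcal E_2(z).
\]
Applying \eqref{C1} to $(1-\chi_{L_0})z$ and \eqref{C2} to $\chi_Lz$, we get
\[
I_1\le CI+Ce^{4L_0}I_2,\qquad I_2\le CL\bigl(I+e^{-2L}I_1\bigr).
\]
Fix $L$, depending only on $N$ and $\kappa(1)$, so that $C^2e^{4L_0}Le^{-2L}\le1/2$. Then take $\lambda$ as large as Lemma \ref{weight} and Step 2 require. It follows that $I_1+I_2\le CI$.

On $\{\Phi\ge2L_0\}$, inequality \eqref{W3} gives $m^4/(1+\Phi)\le C\Phi(t^{-2}+s^2)$. On $\{\Phi\le L\}$, inequality \eqref{W4} gives $e^{2\Phi}m^4\le C\omega^2$. These two sets cover $Q$, so the lemma follows.
\end{proof}

Let $Y$ be the weighted $L^2$ space defined by the first of the norms
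\[
\|F\|_Y^2=\iint\frac{(1+\Phi)F^2}{W^2m^4},\qquad \|w\|_X^2=\iint\frac1{W^2}\Bigl(w^2+\frac{|Dw|_A^2}{m^2}\Bigr).
\]

\begin{prop}\label{linear}
Assume {\bf A1}. There is $C_1\ge1$, depending only on $N$ and $\kappa(1)$, with the following property. For every majorant $k$ and all sufficiently large $\lambda$, there is a continuous linear map $\mathcal S:Y\to W^{2,1}_{2,\mathrm{loc}}(Q)$ such that $w=\mathcal SF$ satisfies
\begin{gather}
\iint w\,P^*\zeta=\iint F\zeta,\qquad\zeta\in\mathcal C_c^\infty(\R^N\times[0,T)),\label{weak}\\
\|w\|_X^2+\sup_{0<t<T}\int_{\R^N}\frac{w^2}{W^2m^2}\,dx\le C_1^2\|F\|_Y^2 .\label{est}
\end{gather}
\end{prop}

\begin{proof}
By Lemma \ref{carleman}, $WP^*\zeta\mapsto\iint F\zeta$ is a well defined functional on a subspace of $L^2(Q)$, with norm at most $C\|F\|_Y$. Let $\tilde w$ be its Riesz representative in the closure of this subspace. Then $w=W\tilde w$ depends linearly on $F$, satisfies \eqref{weak}, and $\|w/W\|_{L^2}\le C\|F\|_Y$.

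To prove regularity, take a ball $B$ and $\eta\in\mathcal C_c^\infty(B\times(0,T))$. Let $v$ be the energy solution of
\[
Pv=\eta F-wP^*\eta-2\dv(wAD\eta)
\]
in $B\times(0,T)$ with zero initial and boundary data. Let $\zeta\in W^{2,1}_2(B\times(0,T))$ vanish on the lateral boundary and at $t=T$. By density we may test \eqref{weak} with $\eta\zeta$, and we find $\iint(\eta w-v)P^*\zeta=0$. By (R1), with time reversed, the functions $P^*\zeta$ exhaust $L^2(B\times(0,T))$. Thus $\eta w=v$, and so $Dw\in L^2_{\mathrm{loc}}(Q)$. The right-hand side above is then in $L^2$, so $\eta w\in W^{2,1}_2$, with norm controlled by $\|F\|_Y$.

For $j\ge1$ let
\[
\vartheta=(Wm)^{-1}\min\{1,(j-|x|)_+\}\min\{1,(jt-1)_+\}.
\]
By \eqref{W0} and \eqref{W5}, $|\vartheta_t|\le Cm/W$ and $|D\vartheta|_A\le C/W$, uniformly in $j$. Multiplying $Pw=F$ by $\vartheta^2w$ and integrating up to time $t$, we obtain
\[
\int(\vartheta w)^2(x,t)\,dx+\int_0^t\!\!\int\vartheta^2|Dw|_A^2\le C\iint\frac1{W^2}\Bigl(w^2+\frac{F^2}{m^4}\Bigr)\le C\|F\|_Y^2 .
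\]
Letting $j\to\infty$ gives \eqref{est}.
\end{proof}

\begin{thm}\label{main}
Under Assumption \ref{as1}, problem \eqref{CP} has a solution $u\in\mathcal C^{2,1}(\R^N\times[0,T))\cap\mathcal C(\R^N\times[0,T])$.
\end{thm}

\begin{proof}
We solve \eqref{FP}. The majorants $k_0,k_1,k_2$ below depend on the data, but not on $k$ or $\lambda$. We shall impose finitely many lower bounds on $k\ge3$ in terms of them, and take $\lambda$ as in Proposition \ref{linear}.

\emph{Step 1: truncation.} Let $(\zeta_j)$ be a locally finite smooth partition of unity on $\R^N$ with compact supports. Let $0\le\xi_j\le1$ be a smooth compactly supported function equal to $1$ near $\operatorname{supp}\zeta_j$. By (R1), let $v_j$ solve the homogeneous linear Cauchy problem with matrix $\xi_jA+(1-\xi_j)I$ and datum $\xi_j\beta$. Put
\[
u_0=\sum_j\zeta_jv_j,\qquad f_0=\partial_tu_0-\Tr(AD^2u_0).
\]
Then $u_0$ is continuous up to $t=0$ and $u_0(\cdot,0)=\beta$. The second derivatives of $v_j$ cancel in $f_0$, so $|u_0|+\sqrt t\,(|Du_0|+|f_0|)$ is bounded by a majorant.

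Let $\Lambda=\Phi+(N+5)\log m$, so that $\Lambda\ge1+\Phi$. Let $\pi$ be the radial projection, in $\R$ or in $\R^N$, onto the closed ball of radius $e^{\Lambda(x,t)}$. For $u=u_0+w$ define
\[
\mathcal N_0(w)=H(\pi Du,\pi u,x,t)-f_0,\qquad \mathcal N(w)=\mathcal N_0(w)-\sum_{i,j}\partial_iA_{ij}\,\partial_jw .
\]
The equation $Pw=\mathcal N(w)$ is equivalent to $w_t-\Tr(AD^2w)=\mathcal N_0(w)$. By \eqref{growth} and $\log(e+e^\Lambda)\le2\Lambda$, there is a majorant $k_0$ such that
\begin{equation}\label{Nb}
|\mathcal N_0(w)|+|\mathcal N(w)|\le k_0\bigl(\Lambda^{3/2}(1+|w|)+\Lambda^{1/2}(t^{-1/2}+|Dw|_A)\bigr).
\end{equation}

\emph{Step 2: fixed point.} Let $\theta=k_0\Lambda/m$. Since $m\ge k(1+\Phi)$ and $m\ge t^{-1/2}$,
\[
\theta\le Ck_0k^{-1/2},\qquad \theta/W\le Ck_0t^{-3/4}m^{-7/8}\le Ck_0k^{-1/8}t^{-3/8}.
\]
Take $k$ so large that $\theta\le1/(4C_1)$ and $\|\theta/W\|_{L^2(Q)}\le1/4$. Then $\Lambda\le m$, and \eqref{Nb} gives
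\[
\frac{(1+\Phi)^{1/2}}{Wm^2}|\mathcal N(w)|\le\frac\theta W\Bigl(2+|w|+\frac{|Dw|_A}m\Bigr).
\]
Hence $\|\mathcal N(w)\|_Y\le\frac12+\frac1{2C_1}\|w\|_X$, and $F\mapsto\mathcal N(\mathcal SF)$ maps the closed unit ball of $Y$ into itself.

This ball is compact and metrizable in the weak topology. Suppose $F_j\rightharpoonup F$ in it. By compact embedding, $\mathcal SF_j\to\mathcal SF$ in $L^2_{\mathrm{loc}}(Q)$ together with the spatial gradients. So every subsequence has a further subsequence along which $\mathcal N(\mathcal SF_j)\to\mathcal N(\mathcal SF)$ almost everywhere. As these functions are bounded in $Y$, the convergence is also weak. Our map is therefore weakly continuous, and the Schauder--Tychonoff theorem gives a fixed point $F$. The function $w=\mathcal SF$ satisfies $Pw=\mathcal N(w)$ and $\|w\|_X\le C_1$.

\emph{Step 3: the truncation is inactive.} Fix $(x_0,t_0)\in Q$, and let $m_0,\Phi_0,\kappa_0$ be the values of $m,\Phi,\kappa$ there. Put $r=m_0^{-2}$ and $Q'=(x_0,t_0)+Q_r$. Since $r^2\le t_0/9$, the closure of $Q'$ lies in $Q$.

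By \eqref{W5}, $|(m^{-2})_t|\le C$ and $|D(m^{-1})|\le C\kappa_0^{1/2}$ on $Q'$, while $m_0\ge\kappa_0k(|x_0|)$. So if $k$ exceeds a suitable constant, then $m\le2m_0$ on $Q'$. By \eqref{W0} it follows that $\Phi\le\Phi_0+1$ on $Q'$. Consequently,
\[
\|w\|_{L^2(Q')}\le C_1T^{3/4}e^{\Phi_0+1}.
\]
Inequality \eqref{Nb} and $\theta\le1$ give $|\mathcal N_0(w)|\le m^2(2+|w|)+m|Dw|_A$. Therefore $v(y,s)=w(x_0+ry,t_0+r^2s)$ satisfies the hypothesis of (R2) with $f=1$, and the rescaled matrix has bounds depending only on $\kappa_0$. It follows that $w$ and $Dw$ are locally H\"older continuous in $Q$, and that
\[
(|w|+|Dw|)(x_0,t_0)\le k_1(|x_0|)\,r^{-(N+4)/2}e^{\Phi_0}=k_1(|x_0|)\,m_0^{N+4}e^{\Phi_0}.
\]
Adding the bounds for $u_0$, we get $|u|+|Du|\le k_2m^{N+4}e^\Phi$ in $Q$. Our last requirement is $k\ge k_2$. Then $|u|+|Du|\le e^\Lambda$, so $u$ satisfies the equation in \eqref{FP} almost everywhere. Its right-hand side is locally H\"older continuous, and (R2) gives $u\in\mathcal C^{2,1}(Q)$.

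\emph{Step 4: the initial datum.} From now on constants may depend on all fixed quantities. Let $B$ be a ball. On $B\times(0,T)$ we have $m^2\le C/t$, $W\le Ct^{3/4}$ and $\Lambda\le C\log(e+1/t)$. By \eqref{est}, $Dw\in L^2(B\times(0,T))$ and $\|w(\cdot,t)\|_{L^2(B)}^2\le C\sqrt t$.

Extend $w$ by zero to $t\le0$. By \eqref{weak} and \eqref{Nb}, the extension solves $Pw=b\cdot Dw+cw+f$ weakly in $B\times(-1,T)$. Here $b,c,f$ vanish for $t<0$, and $|b|^2+|c|+|f|\le Ct^{-3/5}$ for $t>0$. By (R3), $w$ is continuous across $t=0$. Thus $u=u_0+w$ takes the datum $\beta$ continuously.
\end{proof}

For example, let $H=|u|\log^{3/2}(e+|u|)$ and $\beta=1$. The spatially constant solution blows up in finite time, but Theorem \ref{main} provides a classical solution for every $T$.

We turn to bounded solutions. The next assumption is implied by Assumption 2 of \cite{Z}.

\begin{as}\label{as2}\mbox{}
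\begin{itemize}
\item[\bf B1)] The matrix $a$ satisfies {\bf A1}.
\item[\bf B2)] The function $H$ is H\"older continuous on compact sets, and $uH(0,u,x,t)\le K(1+u^2)$ for some $K>0$. For every $n$ there is $K_n$ such that $|H(p,u,x,t)|\le K_n(1+|p|^{3/2})$ whenever $|u|,|x|\le n$.
\item[\bf B3)] The function $\beta$ is bounded and continuous.
\end{itemize}
\end{as}

\begin{thm}\label{bounded}
Under Assumption \ref{as2}, problem \eqref{CP} has a bounded classical solution.
\end{thm}

\begin{proof}
Put $M(t)=(1+\sup|\beta|)e^{3Kt}$. Let $H_j$ be obtained from $H$ by truncating $p$ radially at level $j$ and $u$ at level $M(T)$. It is bounded for $x\in B_j$. By (R1), (R2) and Schauder's fixed point theorem, the equation in \eqref{FP} with $H_j$ has a classical solution $u_j$ in $B_j\times(0,T)$, equal to $\beta$ on the parabolic boundary. At a first point where $|u_j|=M(t)$ we would have $Du_j=0$ and $3KM\le\partial_t|u_j|\le2KM$. Hence $|u_j|<M(t)$.

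Fix $n$, let $j>n$, and put $d=\min\{1,n-|x|,\sqrt t\}$ on $B_n\times(0,T)$. The supremum of $d|Du_j|$ is finite by (R2). Choose a point where at least half of it is attained, and let $d_0$ and $G$ be the values of $d$ and $|Du_j|$ there. On the backward cylinder of radius $r\le d_0/2$ about this point we have $|Du_j|\le4G$. So (R2) gives $G\le C(r^{-1}+rG^{3/2})$, with $C$ independent of $j$. Either $d_0G\le4C$, or we may take $r=2C/G$ and obtain $G\le16C^4$. In both cases $d|Du_j|$ is bounded independently of $j$.

By (R2) and a diagonal argument, a subsequence converges in $\mathcal C^{2,1}_{\mathrm{loc}}(Q)$ to a bounded solution of the equation. Locally in $x$ we also have $|H_j(Du_j,u_j,x,t)|\le Ct^{-3/4}$, uniformly in $j$. Given $x_0$ and $\alpha>0$, the maximum principle in $B_1(x_0)\times(0,T)$ therefore gives
\[
|u_j(x,t)-\beta(x_0)|\le\alpha+C_\alpha|x-x_0|^2+C'_\alpha t^{1/4}
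\]
for all large $j$. So the limit takes the datum $\beta$ continuously.
\end{proof}

We end this section with the optimality of Assumption \ref{as1}. The construction by alternating modes goes back to Pli\'s \cite{Pl} and Meshkov \cite{Me}. Real-valued examples on cylinders are due to Filonov and Krymskii \cite{FK}. Duyckaerts, Zhang and Zuazua \cite{DZZ} used Meshkov's example to prove optimality of linear observability estimates. Our Hamiltonians depend on $(x,t)$, and we make no optimality claim for $N\le2$.

\begin{thm}\label{sharp}
Let $N\ge3$, $T>0$ and $\alpha\in(0,1)$. Theorem \ref{main} becomes false after any one of the following changes in Assumption \ref{as1}:
\begin{itemize}
\item[(i)] the exponent $3/2$ in \eqref{growth} is replaced by $3/2+\alpha$;
\item[(ii)] the exponent $1/2$ in \eqref{growth} is replaced by $1/2+\alpha$;
\item[(iii)] Lipschitz continuity of $a$ is replaced by H\"older continuity with exponent $1-\alpha$.
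\end{itemize}
In each counterexample $\beta\in\mathcal C_c^\infty(\R^N)$, and $a$ is independent of $t$ and constant outside a compact set. In cases {\rm(i)} and {\rm(ii)}, $a$ and $H$ are smooth.
\end{thm}

\begin{proof}
We work with \eqref{FP}. The auxiliary notation is independent of that used above. We first construct a compactly supported solution of a singular adjoint equation, and then test \eqref{FP} with it.

\emph{Step 1: the modes.} By repeated rotation of a disc, there is a smooth bounded domain $\Omega\subset\R^N$ whose boundary is diffeomorphic to $\mathbb T^{N-1}$, where $\mathbb T=\R/2\pi\mathbb Z$. Choose a smooth Riemannian metric on $\R^N$, Euclidean outside a compact set, for which a collar of $\partial\Omega$ in $\overline\Omega$ is the flat product $[0,2)\times\mathbb T^{N-1}$. Let $d$ be the first coordinate, so that $\partial\Omega=\{d=0\}$. Primes denote derivatives in $d$. The operators $\nabla,\dv,\Delta$ and the integrals refer to this metric. Fix two of the angular coordinates. Let $\theta_n$ denote the first for even $n$ and the second for odd $n$.

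Put $\eta=\alpha/4$. Let $\nu$ be a smooth positive function on $\Omega$, equal to $d^{-1/\eta}$ for $d\le1$ and at most $1$ elsewhere. For large $n$ and $|\nu-n|\le1$ define
\[
E_n=\exp\bigl(-\nu^2-\nu^\eta(\nu-n)^2\bigr),\qquad k_n=\lfloor2\eta^{-1}n^{2+\eta}\rfloor .
\]
Call a sequence of functions of $\nu\in[n-1,n+1]$ \emph{small} if it is $O(n^{\eta-1})$ together with each of its $\nu$-derivatives. Since $\nu'=-\eta^{-1}\nu^{1+\eta}$, the sequence $E_n'/(k_nE_n)-1$ is small, and $k_n^{-1}\partial_d$ preserves smallness. Hence the sequences $\delta_n,\gamma_n$ defined by
\[
E_n''=k_n^2(1+2\delta_n)E_n,\qquad \gamma_n=9\delta_n-\frac{(\delta_nE_n)''}{k_n^2E_n}
\]
are small. Take a smooth $\chi:\R\to[0,1]$, supported in $(-\frac56,\frac56)$ and equal to $1$ on $[-\frac23,\frac23]$. Put $\chi_n=\chi(\nu-n)$. The sums below run over $n\ge n_0$, with $n_0$ large.

In cases (i) and (ii) let $\mathcal A=\Delta$. With $s=k_n\theta_n$, put
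\[
z_n=E_n\cos s\,(1-\delta_n\sin^2s),\qquad
\varphi_n=-\gamma_n\int_0^s\frac{\sin\xi\cos\xi}{1+\delta_n(3\cos^2\xi-1)}\,d\xi .
\]
The function $\varphi_n$ is periodic because the integrand is odd and periodic. Direct differentiation gives
\[
\partial_{\theta_n}z_n=-k_nE_n\sin s\,\bigl(1+\delta_n(3\cos^2s-1)\bigr),\qquad \Delta z_n=k_n^2\gamma_nE_n\sin^2s\cos s .
\]
In case (iii) let
\[
\mathcal A=\Delta+2\sum\chi_n\delta_n\partial_{\theta_n}^2,\qquad z_n=E_n\cos s,\qquad\varphi_n=0 .
\]
The functions $\chi_n\delta_n$ are $O(n^{\eta-1})$ and their gradients are $O(n^{2\eta})$. At most two of them are nonzero at any point. So the coefficients of $\mathcal A$ are H\"older continuous on $\R^N$ with exponent $(1-\eta)/(1+\eta)\ge1-\alpha$.

In all cases $\mathcal A$ is uniformly elliptic and formally self-adjoint, and
\begin{equation}\label{mode}
\mathcal Az_n=\partial_{\theta_n}\varphi_n\,\partial_{\theta_n}z_n\qquad\text{where }\chi_n=1 .
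\end{equation}

\emph{Step 2: gluing.} Let $z=\sum\chi_nz_n$, $\varphi=\sum\chi_n\varphi_n$ and
\[
R=\mathcal Az-\nabla\varphi\cdot\nabla z+\varphi'z' .
\]
The function $\chi_n\varphi_n$ is $O(n^{\eta-1})$. Each derivative in $d$ costs a factor $n^{1+\eta}$, and each angular derivative costs $n^{2+\eta}$. Therefore $\varphi$ is bounded and
\begin{equation}\label{phi}
\begin{gathered}
|\nabla\varphi|\le C\nu^{1+2\eta},\qquad|\Delta\varphi|\le C\nu^{3+3\eta},\\
|\varphi'|\le C\nu^{2\eta},\qquad|\varphi''|\le C\nu^{1+3\eta}.
\end{gathered}
\end{equation}
Let $n\ge n_0$. Consecutive modes depend on different angles, so \eqref{mode} gives $R=0$ for $n+\frac13<\nu<n+\frac23$. For $|\nu-n|\le\frac13$, only the modes $n\pm1$ contribute to $R$, and $E_{n\pm1}\le e^{-\nu^\eta/3}E_n$. On this set, therefore,
\[
|R|+|\nabla R|\le Cn^Ce^{-\nu^\eta/3}E_n,\qquad z^2+|\nabla z|^2\ge E_n^2/C,
\]
while $z$ and its first two derivatives are $O(n^CE_n)$.

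To treat the remaining compact part of $\Omega$, add $\varsigma\zeta(\nu)$ to $z$ and modify $R$ accordingly. Here $\zeta$ is smooth, equal to $1$ for $\nu\le n_0$ and to $0$ for $\nu\ge n_0+\frac13$. By Sard's theorem we can take $-\varsigma$ to be an arbitrarily small regular value of the original $z$. Then $z^2+|\nabla z|^2>0$ on $\{\nu\le n_0+\frac13\}$ for the new $z$.

It follows that
\[
(c,b_1)=\frac{R\,(z,\nabla z)}{z^2+|\nabla z|^2},
\]
taken to be zero off the support of $R$, is smooth in $\Omega$ and bounded together with its first derivatives. With $b=b_1-\varphi'\partial_d$ we have $\mathcal Az=(\nabla\varphi+b)\cdot\nabla z+cz$.

Put $y=e^{-\ell\varphi}z$, where $\ell=\frac12$ in case (i) and $\ell=1$ otherwise. Substitution gives
\begin{equation}\label{adj}
\mathcal Ay-\dv(By)+Vy=0\quad\text{in }\Omega,
\end{equation}
where $B=b-(2\ell-1)\nabla\varphi$ and
\[
V=(1-\ell)\Delta\varphi+(\ell^2-\ell)|\nabla\varphi|^2+\dv b-\ell\,b\cdot\nabla\varphi-c .
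\]
By \eqref{phi},
\begin{equation}\label{BV}
\begin{aligned}
&|B|\le C\nu,&&|V|\le C\nu^{3+2\alpha}&&\text{in case (i)},\\
&|B|\le C\nu^{1+2\alpha},&&|V|\le C\nu^3&&\text{in case (ii)},\\
&|B|\le C,&&|V|\le C&&\text{in case (iii)}.
\end{aligned}
\end{equation}
The function $y$ and each of its derivatives are $O(\nu^Ce^{-\nu^2})$. So $y$, extended by zero, is a nonzero element of $\mathcal C_c^\infty(\R^N)$.

\emph{Step 3: the Hamiltonian.} In Cartesian coordinates write $\mathcal A=\Tr(AD^2)+b_0\cdot D$; this defines $a=2A$. For $t<T/2$ let $\tau(t)=(T/2-t)^{-2}$ and $\Theta=\nu^2+\tau$. Note that $\tau_t\le2\Theta^{3/2}$. Take a smooth $\xi:[0,\infty)\to[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $(x,t)\in\Omega\times[0,T/2)$ define
\[
H=b_0\cdot p+\xi\bigl(e^{-\Theta/2}|p|\bigr)\,B\cdot p+\xi\bigl(e^{-\Theta/2}|u|\bigr)(V+\tau_t)\,u ,
\]
and let $H=b_0\cdot p$ elsewhere. For bounded $(p,u)$, the last two terms vanish near $\partial\Omega$ and near $t=T/2$. Hence $H-b_0\cdot p$ is smooth. The second term is nonzero only if $\Theta\le2\log|p|$, and the third only if $\Theta\le2\log|u|$. By \eqref{BV}, $H$ has the growth required in each case.

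Suppose $u$ is a classical solution of \eqref{FP}. In $\Omega\times(0,T/2)$ it satisfies
\[
u_t=\mathcal Au+B\cdot Du+(V+\tau_t)u+f,\qquad|f|\le C\Theta^Ce^{\Theta/2},
\]
with $C$ independent of $u$ and $\beta$. Put $J(t)=e^{-\tau(t)}\int_\Omega uy$. By \eqref{adj} and the decay of $y$ at $\partial\Omega$,
\[
\Bigl|\frac{dJ}{dt}\Bigr|=e^{-\tau}\Bigl|\int_\Omega fy\Bigr|\le C\int_\Omega\Theta^Ce^{-\Theta/2}\le C .
\]
Since $u$ is locally bounded, $J(t)\to0$ as $t\to T/2$. Therefore $|\int_\Omega\beta y|\le C$, with $C$ independent of $\beta$. This is false when $\beta$ is a large multiple of $y$, so for such $\beta$ there is no solution.
\end{proof}

\section{Isaacs equation}

We now consider \eqref{IS} with the terminal condition $u(x,T)=\beta(x)$.

\begin{as}\label{as3}\mbox{}
\begin{itemize}
\item[\bf C1)] The matrix $a$ satisfies {\bf A1}.
\item[\bf C2)] The sets $\mathcal D$ and $\Gamma$ are compact. The functions $i,h,f$ are continuous. On each compact subset of $\R^N\times[0,T]$ they are H\"older continuous in $(x,t)$, uniformly in $(\delta,\eta)\in\mathcal D\times\Gamma$.
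\item[\bf C3)] The function $\beta$ is continuous.
\end{itemize}
\end{as}

\begin{cor}\label{isaacs}
Under Assumption \ref{as3}, equation \eqref{IS} has a solution $u\in\mathcal C^{2,1}(\R^N\times[0,T))\cap\mathcal C(\R^N\times[0,T])$ with $u(\cdot,T)=\beta$. If in addition $f$ and $\beta$ are bounded and $h$ is bounded above, then $u$ can be chosen bounded.
\end{cor}

\begin{proof}
Let $H=\max_{\delta}\min_{\eta}(i\cdot p+hu+f)$. The max--min operation is $1$-Lipschitz for the supremum norm on $\mathcal D\times\Gamma$, so $H$ is H\"older continuous on compact sets. By compactness, $|H|\le K_n(1+|u|+|p|)$ for $|x|\le n$. Thus Theorem \ref{main} applies. Under the additional hypotheses,
\[
uH(0,u,x,t)\le u^2\sup h+|u|\sup|f|,
\]
so Theorem \ref{bounded} applies.
\end{proof}

The first assertion gives the conclusion of \cite[Theorem 3.3]{Z} without any of its growth conditions and without uniform ellipticity. The second contains \cite[Corollary 3.1]{Z}.

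\end{document}
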